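# A Short Convergence Proof for Model-Free Learning of Safe yet Effective Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Bozkurt, Wang and Pajic that a model-free algorithm learns a policy which is optimal for safety, optimal among such policies for a linear temporal logic (LTL) task, and near-optimal among those for a discounted Quality of Control (QoC) return. We give a short proof from three elementary ingredients: a telescoping inequality, a two-sided bound on the return of a single path, and one averaging argument that covers all the learned tables. We cite no result on surrogate rewards and no convergence theorem for Q-learning or SARSA. The proof also gives explicit ranges for the thresholds and the randomization probability.

## I. Introduction

A controller often has to meet several requirements of unequal importance. Bozkurt, Wang and Pajic [1] considered three, in an unknown Markov decision process (MDP): a safety formula, then a general LTL formula, then a discounted QoC return. Their reinforcement learning (RL) algorithm filters the actions with two Q-learning tables and chooses among the survivors with a SARSA table. Their main theorem states that it learns a lexicographically near-optimal policy.

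The argument in [1] is brief because it imports most of its content. It takes the structure of optimal safety and Büchi policies from model checking [3], and it appeals separately to the convergence of Q-learning and of SARSA. Its link between rewards and probabilities is Theorem 1 of [2]. That theorem is proved with two auxiliary lemmas and three stopping times, each handled with Jensen's inequality.

Related reductions have been studied widely. Studies [4], [5] analyze rewards that are not discounted outside the accepting set, so that it suffices to count accepting visits. The upper bound in (6) below is the same count, but the rewards of [1] also need a lower bound. Approximating ω-regular objectives with several discount factors goes back to [6], [7]. Lexicographic Q-learning appears in [8]. For discounted objectives, [9] proves its convergence one priority at a time, as we do. A different algorithm for an ω-regular objective followed by a discounted one is given in [10]. We know of no later proof for the algorithm of [1].

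In this work, we keep that algorithm and its idea of pruning actions, and replace the imported results with three short lemmas.

- Lemma 1 derives all we need about safety and Büchi optimality from one inequality, without end components. It is a finite instance of the "thrifty and equalizing" criterion of Dubins and Savage [11]. Randomizing over all optimal actions is also used in [1], [4].
- Lemma 2 shows that the surrogate return converges *along almost every path*, which removes the stopping times.
- Lemma 3 treats the three coupled tables with one operator. Separating the noise and using monotonicity are standard in stochastic approximation [12]. The view of randomized SARSA as optimizing over perturbed policies is from [13].

Three conventions are needed to make the statement in [1] precise. We fix each as the text of [1] indicates, and show in Section IV that the theorem would otherwise be false.

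## II. Preliminaries and Problem Statement

### A. Markov Decision Processes

**Definition 1.** A labeled MDP $\mathcal M$ consists of a finite state set $S$, an initial state $s_0$, finite nonempty action sets $A(s)$, transition probabilities $P(s,a,s')$, rewards $R:S\to\mathbb R$, a discount factor $\gamma\in[0,1)$ and labels $L:S\to2^{\mathrm{AP}}$. The QoC return of a path $s_0s_1\dots$ is $G=\sum_{t\ge0}\gamma^tR(s_t)$.

**Definition 2.** A *policy* has finitely many modes, one of them initial. At each step it draws an action and its next mode from a joint distribution that depends only on the current state and mode. It is *memoryless* if it has one mode, and *pure* if it does not randomize.

These are the finite-memory policies of [1], as one sees by recording the drawn action in the mode. Under any policy, the state–mode pairs form a finite Markov chain. We use two textbook facts.

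**(F1)** In a finite Markov chain, almost surely the states visited infinitely often form a closed class, and each of them is visited with positive limiting frequency [14, Ch. 1].

**(F2)** A martingale with bounded increments converges almost surely if the sum of the conditional variances of its increments is almost surely finite [15, Ch. 12].

### B. Linear Temporal Logic

Formulas enter the proof only through their automata. A safety formula $\psi$ has a deterministic automaton $\mathcal A_\psi$ whose non-accepting states are absorbing. A path satisfies $\psi$ exactly when its run avoids these states.

An LTL formula $\varphi$ has a limit-deterministic Büchi automaton $\mathcal A_\varphi$. This automaton is deterministic except for $\varepsilon$-moves, which read no label, and each run makes at most one such move. A path satisfies $\varphi$ exactly when some run on it visits accepting states infinitely often. As in [1], we assume that $\mathcal A_\varphi$ is *suitable* for quantitative analysis. This is the following property, which the automata of [16] have (see also [4, Thm. 2]).

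**(F3)** For every finite labeled MDP, some pure memoryless policy of its product with $\mathcal A_\varphi$, choosing both actions and $\varepsilon$-moves, produces an accepting run with probability equal to the maximal probability of $\varphi$ in that MDP.

We use (F3) only for Markov chains.

### C. Problem Formulation

Let $\Pi_\psi$ be the set of policies for $\mathcal M$ that maximize $\Pr_\pi(\psi)$. Let $\Pi_{\psi,\varphi}$ be the set of those that maximize $\Pr_\pi(\varphi)$ within $\Pi_\psi$. The QoC return need not have a maximizer in $\Pi_{\psi,\varphi}$ [1, Example 1], so for $\nu>0$ we define

$$
\Pi^{R\nu}_{\psi,\varphi}=\Big\{\pi\in\Pi_{\psi,\varphi}:\ \mathbb E_\pi G\ \ge\sup_{\pi'\in\Pi_{\psi,\varphi}}\mathbb E_{\pi'}G-\nu\Big\}.
$$

**Problem 1.** Show that for all $\mathcal M$, $\psi$, $\varphi$ and $\nu>0$, the algorithm of [1] with sufficiently small positive parameters learns a policy in $\Pi^{R\nu}_{\psi,\varphi}$.

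## III. Convergence of Model-Free RL for Safety, LTL and QoC Objectives

We first pass to the product MDP and identify the actions that an optimal policy may take. We then show that the surrogate rewards reveal these actions and that the algorithm finds them.

### A. Product MDP Construction

**Definition 3.** A state of the product MDP consists of a state $s$ of $\mathcal M$ and one state of each automaton. An action of $\mathcal M$ moves $s$ according to $P$ while both automata read $L(s)$. An $\varepsilon$-action performs an available $\varepsilon$-move of $\mathcal A_\varphi$ and changes nothing else. The sets $B_\psi$ and $B_\varphi$ consist of the product states in which the respective automaton is in an accepting state.

We keep only the states reachable from the initial product state $x^{\rm in}$, and write $A(x)$ and $P(x,a,y)$ for the product as well. The event of visiting a set $B$ infinitely often is denoted by $\square\lozenge B$. Since $B_\psi$ cannot be entered from outside, $\psi$ holds exactly on the event $\square\lozenge B_\psi$.

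In [1, Sec. III-A], a product path has the same QoC return as the underlying path of $\mathcal M$. Accordingly, *an $\varepsilon$-action earns no QoC reward and incurs no QoC discount*. This is the first convention.

A product policy $\sigma$ *induces* a policy $\pi$ for $\mathcal M$, which keeps the automata in its mode and performs the $\varepsilon$-actions internally. The two policies give the same distribution on paths of $\mathcal M$, and

$$
\Pr\nolimits_\pi(\varphi)\ \ge\ \Pr\nolimits_\sigma(\square\lozenge B_\varphi).\tag{1}
$$

Conversely, every policy $\pi$ for $\mathcal M$ has a *lift*: a product policy $\sigma$ with the same distribution on paths of $\mathcal M$ and with equality in (1). To obtain it, apply (F3) to the state–mode chain of $\pi$, and run $\pi$ together with the resulting rule for $\varepsilon$-moves.

### B. Optimal Policies for Product MDPs

Fix a set $B$ of product states and nonempty action sets $D(x)\subseteq A(x)$. A *$D$-policy* takes actions only from these sets. A policy that does so almost surely from a given start can be treated as a $D$-policy, by redefining it at the state–mode pairs it never reaches.

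Let $V(x)$ be the supremum of $\Pr(\square\lozenge B)$ over $D$-policies started at $x$, and put

$$
p(x,a)=\sum_yP(x,a,y)V(y).
$$

Conditioning on the first step gives $V(x)=\max_{a\in D(x)}p(x,a)$. The *gap* of an action $a\in D(x)$ is $g(x,a)=V(x)-p(x,a)\ge0$. Let $D^*(x)$ be the nonempty set of actions with gap zero.

**Lemma 1.**

*(a) A $D$-policy that attains $V(x)$ from $x$ almost surely takes only actions in $D^*$.*

*(b) A $D^*$-policy attains $V(x)$ from every $x$ if either (i) $B$ cannot be entered from outside, or (ii) the policy is memoryless and gives positive probability to every action in $D^*$.*

*Proof.* Let a $D$-policy started at $x$ generate $x_0,a_0,x_1,a_1,\dots$. The definition of the gap gives

$$
\mathbb E\,V(x_t)=V(x)-\sum_{i<t}\mathbb E\,g(x_i,a_i).\tag{2}
$$

Given its mode at time $t$, the policy continues as a $D$-policy started at $x_t$. Hence $\Pr(\square\lozenge B)\le\mathbb E\,V(x_t)$, and letting $t\to\infty$ yields

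$$
\Pr(\square\lozenge B)\ \le\ V(x)-\mathbb E\sum_{t\ge0}g(x_t,a_t).\tag{3}
$$

This proves (a).

For a $D^*$-policy, (2) reads $V(x)=\mathbb E\,V(x_t)$. Since $V\le1$, part (b) follows by dominated convergence once we show that $V(x_t)\to0$ on almost every path that visits $B$ finitely often. In case (i) this holds because $V=0$ outside $B$.

In case (ii), by (F1), almost every such path ends in a set $K$ that is disjoint from $B$ and closed under all actions in $D^*$. Let $\Delta>0$ be a lower bound on the positive gaps. From $y\in K$, a $D$-policy can reach $B$ only by taking an action with gap at least $\Delta$. By (3), its success probability $w$ therefore satisfies $w\le V(y)-\Delta w$. Taking the supremum gives $(1+\Delta)V(y)\le V(y)$, so $V=0$ on $K$. ∎

We use this construction twice.

- For $B=B_\psi$ and $D=A$, we denote $V,p,D^*$ by $V_\psi,p_\psi,A_\psi$.
- For $B=B_\varphi$ and $D=A_\psi$, we denote them by $V_\varphi,p_\varphi,A_{\psi,\varphi}$.

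From now on, $\Delta$ is the least positive gap in these two cases, or $1$ if there is none.

### C. From Acceptance Conditions to Rewards

Let $r_\psi,r_\varphi,\upsilon\in(0,1)$. Each of the three objectives assigns a reward $c(a,y)$ and a discount $d(a,y)$ to a transition that takes action $a$ and arrives at $y$. We also associate action sets $D$ and a probability $u$ with each objective. Below, $R(y)$ is the reward of the $\mathcal M$-component of $y$.

| Objective | $(c,d)$ | $D$ | $u$ |
|---|---|---|---|
| Safety | $(r_\psi,\,1-r_\psi)$ if $y\in B_\psi$, otherwise $(0,0)$ | $A$ | $0$ |
| LTL | $(r_\varphi,\,1-r_\varphi)$ if $y\in B_\varphi$, otherwise $(0,\,1-r_\varphi^2)$ | $A_\psi$ | $0$ |
| QoC | $(R(y),\gamma)$ if $a$ is an action of $\mathcal M$, otherwise $(0,1)$ | $A_{\psi,\varphi}$ | $\upsilon$ |

In each row, the return of a path is

$$
J=\sum_{t\ge0}c(a_t,x_{t+1})\prod_{i<t}d(a_i,x_{i+1}).
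$$

In the last row, $G=R(s_0)+\gamma J$. The *$u$-perturbation* of a $D$-policy replaces its action, independently at each step and with probability $u$, by a uniform draw from $D(x)$. For a table $q$ indexed by state–action pairs, define

$$
\begin{aligned}
Wq(y)&=(1-u)\max_{b\in D(y)}q(y,b)+\frac{u}{|D(y)|}\sum_{b\in D(y)}q(y,b),\\
Hq(x,a)&=\sum_yP(x,a,y)\big[c(a,y)+d(a,y)\,Wq(y)\big].
\end{aligned}\tag{4}
$$

The usual dynamic programming argument [17] applies. The operator $H$ is monotone and continuous. Two $\varepsilon$-actions never occur in succession, so in each row the discounts of two consecutive transitions have product at most some $\beta<1$. Thus $H^2$ is a $\beta$-contraction in the maximum norm. It follows that $H$ has a unique fixed point $q^*$, and that $H^kq\to q^*$ for every $q$.

Under the $u$-perturbation of a $D$-policy, the mean of $q^*(x_t,a_t)$ given the history up to $x_t$ is at most $Wq^*(x_t)$. Equality holds if the unperturbed policy is *greedy*, that is, if it always maximizes $q^*$ over $D$. Unrolling $q^*=Hq^*$ therefore gives

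$$
\mathbb E\,J\le Wq^*(x)\tag{5}
$$

for every $u$-perturbed $D$-policy started at $x$, with equality in the greedy case. We denote the three fixed points by $q_\psi$, $q_\varphi$ and $q_R$.

**Lemma 2.** *We have $q_\psi\to p_\psi$ as $r_\psi\to0$, and $q_\varphi\to p_\varphi$ as $r_\varphi\to0$.*

*Proof.* We drop the subscripts and treat both rows together. No safety reward follows a visit outside $B_\psi$, so the safety return is unchanged if the discount there is taken to be $1-r^2$.

Fix a $D$-policy and a start state, and let $N_n$ count the visits to $B$ among $x_1,\dots,x_n$. The $k$-th visit contributes $r(1-r)^{k-1}(1-r^2)^j$ to $J$, where $j$ is the number of earlier arrivals outside $B$. Hence, for every $n$,

$$
(1-r^2)^n\big(1-(1-r)^{N_n}\big)\ \le\ J\ \le\ \min\{1,\ rN_\infty\}.\tag{6}
$$

Let $r\to0$. If $N_\infty<\infty$, then $J\to0$. On almost every other path, $N_n/n$ has a positive limit by (F1). Choosing $n=\lceil r^{-3/2}\rceil$ then gives $nr^2\to0$ and $rN_n\to\infty$, so $J\to1$. By dominated convergence, $\mathbb E\,J\to\Pr(\square\lozenge B)$.

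By (5), $Wq^*(y)$ is at least the expected return of every $D$-policy from $y$, so its lower limit is at least $V(y)$. It also equals the largest expected return among the finitely many pure memoryless $D$-policies, so its upper limit is at most $V(y)$.

Now pass to the limit in $q^*=Hq^*$. We have $c\to0$ everywhere, and $d(a,y)\to1$ wherever $V(y)>0$. Hence $q^*\to p$. ∎

### D. Model-Free Learning Algorithm

The algorithm of [1] maintains three tables $Q^\psi,Q^\varphi,Q^R$, with arbitrary fixed initial values. Given thresholds $\tau_\psi,\tau_\varphi>0$, they define

$$
\begin{aligned}
\hat A_\psi(x)&=\Big\{a\in A(x):\ \max_{b\in A(x)}Q^\psi(x,b)-Q^\psi(x,a)\le\tau_\psi\Big\},\\
\hat A_{\psi,\varphi}(x)&=\Big\{a\in\hat A_\psi(x):\ \max_{b\in\hat A_\psi(x)}Q^\varphi(x,b)-Q^\varphi(x,a)\le\tau_\varphi\Big\}.
\end{aligned}
$$

We write $\eta$ for the exploration probability, which is called $\epsilon$ in [1].

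> **Algorithm 1** (from [1]). Run episodes on the product MDP with the following rules.
>
> *Action.* In state $x$, draw uniformly from $A(x)$ with probability $\eta$, and uniformly from $\hat A_{\psi,\varphi}(x)$ with probability $\upsilon$. Otherwise take a maximizer of $Q^R(x,\cdot)$ over $\hat A_{\psi,\varphi}(x)$.
>
> *Update.* After a transition $(x,a,y)$ and the choice of the next action $b$, update each table by
> $$Q(x,a)\leftarrow(1-\alpha)Q(x,a)+\alpha Y,\qquad Y=c(a,y)+d(a,y)Z.$$
> Each table uses its own $(c,d)$, and $Z$ is respectively
> $$\max_{A(y)}Q^\psi(y,\cdot),\qquad\max_{\hat A_\psi(y)}Q^\varphi(y,\cdot),\qquad Q^R(y,b).$$

The pseudocode in [1] does not specify the range of the second maximum. *We take it over the estimated safe actions*, since [1, Lemma 3] defines the LTL values in the MDP pruned for safety. This is the second convention.

A policy *read from* the tables is a memoryless product policy given by the action rule with $\eta=0$ and any resolution of ties.

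Let update $n$ concern the pair $(x_n,a_n)$ and have target $Y_n$. Let $Q_n$ be the table just before that update, and let $\mathcal F_n$ be the history up to and including the choice of $a_n$. As in [1], we impose the usual conditions on step sizes and exploration. That is, $\alpha_n,\eta_n\in[0,1]$ are $\mathcal F_n$-measurable, and almost surely, for every pair $(x,a)$,

$$
\eta_n\to0,\qquad\sum_{n:\,(x_n,a_n)=(x,a)}\alpha_n=\infty,\qquad\sum_{n:\,(x_n,a_n)=(x,a)}\alpha_n^2<\infty.\tag{7}
$$

Choose $C\ge\max\{1,\ \max|R|/(1-\gamma)\}$ large enough to bound the initial tables. Since $|c|+dC\le C$ in every row, all entries and targets stay in $[-C,C]$.

**Lemma 3.** *Let $Q_n$ be any of the three tables, with operator $H$ and fixed point $q^*$. If almost surely*

$$
\mathbb E[Y_n\mid\mathcal F_n]-HQ_n(x_n,a_n)\to0,\tag{8}
$$

*then $Q_n\to q^*$ almost surely.*

*Proof.* Fix $(x,a)$. Put $\alpha'_n=\alpha_n$ if $(x_n,a_n)=(x,a)$, and $\alpha'_n=0$ otherwise. By (F2) and (7), the series $\sum_k\alpha'_k\big(Y_k-\mathbb E[Y_k\mid\mathcal F_k]\big)$ converges almost surely. Its tail $e_n$, summed over $k\ge n$, therefore tends to zero. By (8), the sequence $z_n=Q_n(x,a)+e_n$ satisfies

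$$
\begin{aligned}
z_{n+1}&=(1-\alpha'_n)z_n+\alpha'_n\big(\mathbb E[Y_n\mid\mathcal F_n]+e_n\big)\\
&=(1-\alpha'_n)z_n+\alpha'_n\big(HQ_n(x,a)+o(1)\big).
\end{aligned}
$$

This is a running average. The weight of any initial segment tends to zero because $\sum\alpha'_n=\infty$. Hence $\limsup Q_n(x,a)\le\limsup HQ_n(x,a)$.

Let $\overline Q=\limsup Q_n$, taken entrywise. Since $HQ_n\le H(\sup_{k\ge n}Q_k)\to H\overline Q$, we obtain

$$
\overline Q\le H\overline Q\le H^2\overline Q\le\cdots\to q^*.
$$

The same argument with the inequalities reversed gives $\liminf Q_n\ge q^*$. ∎

We can now prove the main theorem of [1]. As in the proof of [1, Lemma 2], *the thresholds are fixed before the surrogate rewards*. This is the third convention.

**Theorem 1.** *Let $\mathcal M$, $\psi$, $\varphi$ and $\nu>0$ be given, and assume (7). Take any $\tau_\psi,\tau_\varphi\in(0,\Delta)$ and any $\upsilon\in(0,1)$ with*

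$$
\upsilon\,(\max R-\min R)\le\nu(1-\gamma)^2.
$$

*Then for all sufficiently small $r_\psi,r_\varphi>0$, the following holds almost surely. The tables of Algorithm 1 converge, and every policy read from their limits induces a policy in $\Pi^{R\nu}_{\psi,\varphi}$. After finitely many updates, every policy read from the current tables is one of these limit policies.*

*Proof.* **Convergence.** By Lemma 2, all sufficiently small $r_\psi,r_\varphi$ satisfy

$$
\|q_i-p_i\|_\infty<\tfrac12\min\{\tau_i,\ \Delta-\tau_i\},\qquad i\in\{\psi,\varphi\}.
$$

Any table this close to $p_i$ estimates each zero gap as less than $\tau_i$ and each positive gap as more than $\tau_i$. We apply Lemma 3 to the tables in order of priority.

1. For $Q^\psi$, the difference in (8) is zero. Hence $Q^\psi_n\to q_\psi$, and $\hat A_\psi=A_\psi$ both eventually and in the limit.
2. For $Q^\varphi$, the difference in (8) is zero whenever $\hat A_\psi=A_\psi$. Hence $Q^\varphi_n\to q_\varphi$, and $\hat A_{\psi,\varphi}=A_{\psi,\varphi}$ both eventually and in the limit.
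3. For $Q^R$, the difference in (8) has absolute value at most $2C\eta_n$ whenever $\hat A_{\psi,\varphi}=A_{\psi,\varphi}$. Hence $Q^R_n\to q_R$.

There are finitely many pairs, so eventually every maximizer of $Q^R_n(x,\cdot)$ over $A_{\psi,\varphi}(x)$ also maximizes $q_R(x,\cdot)$ there. This proves the last assertion.

Let $\sigma$ be read from the limit tables, and let $\pi$ be the policy it induces. Then $\sigma$ is the $\upsilon$-perturbation of a memoryless $A_{\psi,\varphi}$-policy that is greedy for $q_R$. Let $\pi'$ be any policy for $\mathcal M$, with lift $\sigma'$.

**Safety.** Since $\sigma$ is an $A_\psi$-policy, Lemma 1(b)(i) gives

$$
\Pr\nolimits_\pi(\psi)=V_\psi(x^{\rm in})\ge\Pr\nolimits_{\sigma'}(\square\lozenge B_\psi)=\Pr\nolimits_{\pi'}(\psi).
$$

Thus $\pi\in\Pi_\psi$. If $\pi'\in\Pi_\psi$, then equality holds, and $\sigma'$ is an $A_\psi$-policy by Lemma 1(a).

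**LTL.** The policy $\sigma$ gives positive probability to exactly the actions in $A_{\psi,\varphi}$. For $\pi'\in\Pi_\psi$, inequality (1) and Lemma 1(b)(ii) give

$$
\Pr\nolimits_\pi(\varphi)\ge\Pr\nolimits_\sigma(\square\lozenge B_\varphi)=V_\varphi(x^{\rm in})\ge\Pr\nolimits_{\sigma'}(\square\lozenge B_\varphi)=\Pr\nolimits_{\pi'}(\varphi).
$$

Thus $\pi\in\Pi_{\psi,\varphi}$. If $\pi'\in\Pi_{\psi,\varphi}$, then equality holds throughout, and $\sigma'$ is an $A_{\psi,\varphi}$-policy by Lemma 1(a).

**QoC.** Let $\pi'\in\Pi_{\psi,\varphi}$, and let $\tilde\sigma$ be the $\upsilon$-perturbation of $\sigma'$ within $A_{\psi,\varphi}$. By (5), $\mathbb E_\sigma G\ge\mathbb E_{\tilde\sigma}G$.

Run $\sigma'$ and $\tilde\sigma$ with the same random choices until the first replacement. The state $s_t$ of $\mathcal M$ is determined within $t+1$ product steps, so it differs between the two runs with probability at most $(t+1)\upsilon$. Therefore

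$$
\mathbb E_{\pi'}G-\mathbb E_\pi G\ \le\ (\max R-\min R)\sum_{t\ge0}\gamma^t(t+1)\upsilon\ =\ \frac{\upsilon(\max R-\min R)}{(1-\gamma)^2}\ \le\ \nu .
$$

Hence $\pi\in\Pi^{R\nu}_{\psi,\varphi}$. ∎

## IV. Case Study

Three small MDPs show that none of the three conventions can be dropped. They are not used in the proof.

**Timing of $\varepsilon$-actions.** Let $\gamma=1/2$, and suppose that every path satisfies both formulas and that the $\varepsilon$-move can be made at any time. The first action selects one of the reward streams $3,0,0,\dots$ and $2,2,2,\dots$, which are worth $3$ and $4$. If the $\varepsilon$-action were rewarded and discounted like other actions, it would collect the reward $3$ a second time. The first stream would then appear to be worth $4.5$, and the algorithm would prefer it for all small $\upsilon$.

**Range of the LTL maximum.** Suppose that the initial state has two actions. The first is safe and satisfies $\varphi$ with probability $1/2$. The second leads to a choice between satisfying only $\psi$ and satisfying only $\varphi$. With a maximum over all actions, the LTL table would value the second initial action near $1$ and discard the first. The learned policy would be safe, but would satisfy $\varphi$ with probability $0$ instead of $1/2$.

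**Order of the parameters.** Consider the MDP of [1, Example 1], with $\gamma>0$. State $s_0$ has reward $1$, and the controller may loop there or move to $s_1$. State $s_1$ has reward $0$ and label $b$, and returns to $s_0$. Let $\psi=\mathrm{true}$ and $\varphi=\square\lozenge b$, with the deterministic automaton that records whether the last label contained $b$.

All gaps are zero. Under the conditions of Theorem 1, the learned policy leaves $s_0$ with probability $\upsilon/2$ and has expected return

$$
\frac1{(1-\gamma)(1+\gamma\upsilon/2)},
$$

which tends to the supremum $1/(1-\gamma)$ as $\upsilon\to0$. However, the $q_\varphi$-value of looping is $1-r_\varphi^2$ times that of moving. If $r_\varphi$ is fixed first and $\tau_\varphi$ is then made small enough, the loop is discarded. The return is then $1/(1-\gamma^2)$ for every $\upsilon$.

## V. Conclusion

We have proved the theorem of [1] for arbitrary finite MDPs and specifications, with optimality measured against all finite-memory policies of the original MDP. Inequality (3) identifies the admissible actions, the pathwise bound (6) shows that the surrogate rewards detect them, and the single operator (4) governs all three learning rules. Any thresholds below the least positive gap will do, and randomization costs at most $\upsilon(\max R-\min R)/(1-\gamma)^2$ in expected QoC return.
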